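# Trend estimation with infinite-variance FARIMA-GARCH errors: the start of the sample is harder than the end

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the pointwise minimax rate for the $\nu$th derivative of a trend with $k>\nu$ bounded derivatives, when the FARIMA-GARCH errors have infinite variance. The FARIMA filter is known, its memory parameter satisfies $0<|\delta|<1/2$, and the conditionally normal innovations have tail index $\kappa\in(1/(1-\delta),2]$. The rate depends on the point of estimation. It is slower at the start of the sample than at the end, by a power of $n$ if $\kappa<2$ and by a power of $\log n$ if $\kappa=2$. Ordinary local polynomial fits are rate optimal only in a shrinking initial layer. A fit to data whose innovations have been replaced by block medians is rate optimal everywhere. Where the unobserved past dominates the error, the exact minimax coverage probability is obtained outside this layer. Except in one borderline case, the optimal order of the integrated square error is also given.

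*Keywords:* antipersistence; boundary effect; FARIMA-GARCH process; heavy tails; local polynomial estimation; long memory; minimax rate

## 1. Introduction

Let the observations be
$$Y_i=g(t_i)+X_i,\qquad t_i=i/n,\quad i=1,\dots,n,\tag{1.1}$$
with errors
$$X_i=(1-B)^{-\delta}\phi^{-1}(B)\psi(B)\epsilon_i=\sum_{l\ge0}c_l\epsilon_{i-l},\tag{1.2}$$
$$\epsilon_i=z_ih_i^{1/2},\qquad h_i=\alpha_0+\sum_{j=1}^r\alpha_j\epsilon_{i-j}^2+\sum_{j=1}^s\beta_jh_{i-j}.\tag{1.3}$$
Here $B$ is the backshift operator, the $z_i$ are independent standard normal, $\alpha_0>0$ and $\alpha_j,\beta_j\ge0$. The polynomials $\phi$ and $\psi$ equal one at the origin and have no zeros in the closed unit disc. For a fixed $k\ge1$ the trend belongs to
$$\mathcal G=\{g\in C^k[0,1]:\ \|g^{(j)}\|_\infty\le1,\ 0\le j\le k\}.$$
The target is $g^{(\nu)}(t)$, $0\le\nu<k$.

Beran and Feng (2001) studied local polynomial fits in this model under the condition $E\epsilon_i^4<\infty$. Their rate is $b_n^{k-\nu}$ at every point of $[0,1]$, where
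$$b_n=n^{-(1-2\delta)/(2k+1-2\delta)}.\tag{1.4}$$
Optimality of this rate for finite-variance fractional errors is treated by Hall and Hart (1990) and Feng and Beran (2013). In that theory the two ends of the sample are interchangeable.

A stationary GARCH process need not have a variance, however, and non-Gaussian linear processes are in general not reversible in time (Weiss 1975). We therefore ask whether the two ends are still equally hard when the variance is infinite. The following condition is in force throughout.

**Assumption 1.** We have $0<|\delta|<1/2$, and $(\epsilon_i)$ is a strictly stationary solution of (1.3) with $P(|\epsilon_0|>x)\asymp x^{-\kappa}$ for $x\ge1$, where $1/(1-\delta)<\kappa\le2$.

Power tails are the rule for GARCH processes (Mikosch and Stărică 2000; Basrak et al. 2002). In a stationary GARCH(1,1) model with $\alpha_1>0$, the index solves $E(\alpha_1z_0^2+\beta_1)^{\kappa/2}=1$. Thus $\kappa\le2$ means $\alpha_1+\beta_1\ge1$, and $\kappa=2$ is the integrated GARCH case.

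Put $H=\delta+1/\kappa\in(0,1)$. Let $\lambda_n=1$ if $\kappa<2$ and $\lambda_n=(\log n)^{1/2}$ if $\kappa=2$, and define
$$\tau_n=(\lambda_nn^{H-1})^{1/(k+1-H)},\qquad v_n(t)=\lambda_nn^{H-1}(t\vee\tau_n)^{H-1-\nu}.\tag{1.5}$$
Note that $\tau_n/b_n\to\infty$ and $v_n(0)=\tau_n^{k-\nu}$. We show that, for a known filter in (1.2), the minimax rate at $t$ is
$$\rho_n(t)=b_n^{k-\nu}+v_n(t),\tag{1.6}$$
uniformly in $t\in[0,1]$. In particular $\rho_n(1)/\rho_n(0)\to0$. A large innovation inside the sample can be located and removed. One that precedes the sample leaves a smooth, slowly decaying trace, which cannot be told from a trend.

The closest earlier work known to us is Peng and Yao (2004). For linear processes with independent heavy-tailed innovations, they showed that local least absolute deviation fits keep the usual rate under short memory but are slower under long memory. That result concerns a particular estimator, whereas (1.6) concerns all estimators. The unobserved past of a fractional process has been studied in parametric problems by Robinson (2005) and Johansen and Nielsen (2016). We know of no earlier minimax rate for this model that distinguishes the two ends of the sample.

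Section 2 defines the estimator. Section 3 contains two auxiliary theorems, one of which is a lower bound for arbitrary estimators. The main results follow in Section 4 and some final remarks in Section 5. All proofs are in the Appendix.

## 2. The estimator

**Assumption 2.** The weight function $K$ is a symmetric density which vanishes outside $[-1,1]$ and is Lipschitz on $[-1,1]$.

This assumption is also in force throughout. Let $\hat g_b^{(\nu)}(t)=\sum_iw_iY_i$ be the ordinary local polynomial estimator of degree $k-1$, with weight function $K$ and bandwidth $b$. Suppose $b\to0$ and $nb\to\infty$. The normalized moment matrices are then invertible uniformly in $t\in[0,1]$. The weights vanish outside the window $\{1\le i\le n:|t_i-t|\le b\}$, and within it they satisfy
$$|w_i|\le\frac{C}{nb^{1+\nu}},\qquad|w_{i+1}-w_i|\le\frac{C}{n^2b^{2+\nu}}.\tag{2.1}$$
Moreover $\sum_iw_iP(t_i)=P^{(\nu)}(t)$ for every polynomial $P$ of degree less than $k$. Hence the bias is $O(b^{k-\nu})$ on $\mathcal G$.

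Write $\sum_l\pi_lz^l=(1-z)^\delta\phi(z)/\psi(z)$, and let $\Pi=(\pi_{i-j})$ be the associated lower triangular $n\times n$ matrix. Its inverse is $(c_{i-j})$. Put $N=nb_n$ and $L=\lceil N^{(1-2|\delta|)/4}\rceil$. The proposed estimator has three steps.

1. Compute $U=\Pi Y$.
2. Split $\{1,\dots,n\}$ into consecutive blocks of length between $L$ and $2L$. Replace each $U_j$ by the median $\bar U_j$ of its block, using the midpoint convention, and set $\tilde Y=\Pi^{-1}\bar U$.
3. Fit a local polynomial of degree $k-1$ to $\tilde Y$ at the point $t\vee\tau_n$, with bandwidth $b_n$. Let $\tilde g^{(\nu)}(t)$ be the $\nu$th derivative of this polynomial at $t$.

Block medians were used for independent errors by Brown et al. (2008). Combining prewhitening with robust cleaning is an old device in spectrum estimation (Kleiner et al. 1979). The GARCH coefficients enter $\tilde g^{(\nu)}$ only through $\tau_n$.

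## 3. Auxiliary results

Put $A(m)=m^{1/\kappa}$ if $\kappa<2$ and $A(m)=\{m\log(em)\}^{1/2}$ if $\kappa=2$. Fix $0<p<\min(\kappa,1)$. Let $\mathcal M$ be the $\sigma$-field generated by all the $|\epsilon_i|$. Given $\mathcal M$, the signs of the $\epsilon_i$ are independent and symmetric. Hence $\sum d_j\epsilon_j$ converges almost surely if $\sum d_j^2\epsilon_j^2<\infty$ almost surely, and the latter sum is its conditional variance.

**Theorem 1.** (i) *For $\theta>1/\kappa$ and $m\ge1$,*
$$E\Big(\sum_{j\ge0}(1+j/m)^{-2\theta}\epsilon_{-j}^2\Big)^{p/2}\le C_\theta A(m)^p.$$

(ii) *There are $c_*,p_*>0$ such that, for every set $I$ of $m$ consecutive integers and all constants $d_j$ with $\sum d_j^2\epsilon_j^2<\infty$ almost surely,*
$$P\Big(\Big|\sum_jd_j\epsilon_j\Big|\ge c_*A(m)\min_{j\in I}|d_j|\Big)\ge p_*.$$

Part (i), with $\theta=1-\delta$, shows that the series in (1.2) converges.

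By Lemma A.1, the coefficients $c_l$ are the values at the integers of a smooth function $c(x)$ with
$$c^{(j)}(x)\sim\gamma_jx^{\delta-1-j}\quad(x\to\infty),\qquad\gamma_j=(-1)^j\Gamma(j+1-\delta)\frac{\sin\pi\delta}{\pi}\frac{\psi(1)}{\phi(1)}\ne0.\tag{3.1}$$
Let $P_g$ be the law of $Y$ under the trend $g$. Let $Q(W,x)=\sup_yP(|W-y|\le x)$ be the concentration function of a random variable $W$.

**Theorem 2.** *For every $\eta>0$ there is $D\ge1$ such that the following holds for all large $n$. Let $M\ge Dn\tau_n$ be an integer and $\mu$ a probability measure on $[0,1]$. Put*
$$F(g)=\int g^{(\nu)}d\mu,\qquad W=\sum_{j\ge M}\Big\{n^\nu\int c^{(\nu)}(nu+j)\,\mu(du)\Big\}\epsilon_{-j}.$$
*Then, for every estimator $T$ and every $x>0$,*
$$\inf_{g\in\mathcal G}P_g(|T-F(g)|\le x)\le Q(W,x)+\eta.$$

**Remark 1.** The variable $W$ is the contribution of the remote past to $F$. The theorem says that the data are of essentially no help in removing it. The proof takes as prior for $g$ a sum of independent copies of the trace left by the remote past. This plays the role of the flat prior in the classical proof that Pitman's estimator is minimax.

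## 4. Main results

### 4.1. The error of the estimator

Define
$$Z^{(\nu)}(t)=n^\nu\sum_{j\ge0}c^{(\nu)}(nt+j)\epsilon_{-j}.$$
This variable involves only innovations that precede the sample.

**Theorem 3.** *For $\tau_n\le t\le1$,*
$$\tilde g^{(\nu)}(t)-g^{(\nu)}(t)=Z^{(\nu)}(t)+b_n^{k-\nu}R_n(t),$$
*where $R_n(t)=O_p(1)$ uniformly in $t$ and $g\in\mathcal G$. Also $\int_{\tau_n}^1R_n(t)^2dt=O_p(1)$ uniformly in $g\in\mathcal G$.*

The innovations inside the sample thus contribute no more than they would with finite variance.

### 4.2. Pointwise rates

**Theorem 4.** *Let $\rho_n$ be given by (1.6). Then*
$$\lim_{x\to\infty}\limsup_{n\to\infty}\ \sup_{t\in[0,1]}\sup_{g\in\mathcal G}P_g\big(|\tilde g^{(\nu)}(t)-g^{(\nu)}(t)|>x\rho_n(t)\big)=0.$$
*Conversely, there is $c>0$ such that*
$$\liminf_{n\to\infty}\ \inf_{t\in[0,1]}\inf_T\sup_{g\in\mathcal G}P_g\big(|T-g^{(\nu)}(t)|\ge c\rho_n(t)\big)>0,$$
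*where $T$ ranges over all estimators, including those that use the law of the errors.*

**Remark 2.** The theorem gives the following rates.

| | $t=0$ | fixed $t\in(0,1]$ |
|---|---|---|
| $\kappa<2$ | $n^{-(k-\nu)(1-H)/(k+1-H)}$ | $\max(b_n^{k-\nu},\,n^{H-1})$ |
| $\kappa=2$ | $b_n^{k-\nu}(\log n)^{(k-\nu)/(2k+1-2\delta)}$ | $b_n^{k-\nu}$ |

For example, take $k=2$, $\delta=-1/4$ and $\kappa=1$, which is the tail index of ARCH(1) with $\alpha_1=\pi/2$. The optimal rate for the slope is $n^{-1/9}$ at the start and $n^{-1/4}$ at the end.

The ordinary fit has the rate of the left end point everywhere.

**Theorem 5.** *With $b=\tau_n$, we have $\hat g_b^{(\nu)}(t)-g^{(\nu)}(t)=O_p(\tau_n^{k-\nu})$ uniformly in $t\in[0,1]$ and $g\in\mathcal G$. There is $c>0$ such that, for all deterministic bandwidths with $b\to0$ and $nb\to\infty$,*
$$\liminf_{n\to\infty}\ \inf_{t\in[0,1]}\sup_{g\in\mathcal G}P_g\big(|\hat g_b^{(\nu)}(t)-g^{(\nu)}(t)|\ge c\tau_n^{k-\nu}\big)>0.$$

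Hence an ordinary fit can be rate optimal along a sequence of points $t=t(n)$ if and only if $t=O(\tau_n)$.

### 4.3. The exact minimax coverage

Define
$$\mathcal C_n(x)=\sup_T\inf_{g\in\mathcal G}P_g\big(|T-g^{(\nu)}(t)|\le xv_n(t)\big).$$

**Theorem 6.** *Let $t=t(n)\in[0,1]$ satisfy $t/\tau_n\to\infty$ and $v_n(t)/b_n^{k-\nu}\to\infty$. Put $Q_n(x)=Q(Z^{(\nu)}(t)/v_n(t),x)$.*

(i) *For $x>\eta>0$,*
$$Q_n(x-\eta)-o(1)\le\mathcal C_n(x)\le Q_n(x+\eta)+o(1).$$

(ii) *Suppose also that $\kappa<2$ and that $m^{-1/\kappa}(\epsilon_1+\dots+\epsilon_m)$ converges in law to a nondegenerate symmetric $\kappa$-stable variable $S$. Then, for $x>0$,*
$$\mathcal C_n(x)\to P\big(|\gamma_\nu|\{\kappa(\nu+1-H)\}^{-1/\kappa}|S|\le x\big),$$
*and $\tilde g^{(\nu)}(t)$ attains this limit.*

**Remark 3.** For fixed $t>0$, the conditions on $t$ hold exactly when $\kappa<2$ and $1-H<(k-\nu)(1-2\delta)/(2k+1-2\delta)$. The stable limit assumed in (ii) is known for GARCH(1,1); see Bartkiewicz et al. (2011).

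### 4.4. The integrated square error

For an estimated function $T$, write $\mathrm{ISE}(T)=\int_0^1\{T(t)-g^{(\nu)}(t)\}^2dt$. Put
$$\Delta_n=b_n^{2(k-\nu)}+\tau_n^{2(k-\nu)+1}+\lambda_n^2n^{2H-2}.$$

**Theorem 7.** *Suppose that $(\nu,H)\ne(0,1/2)$. Then $\mathrm{ISE}(\tilde g^{(\nu)})=O_p(\Delta_n)$ uniformly in $g\in\mathcal G$. For some $c>0$,*
$$\liminf_{n\to\infty}\ \inf_T\sup_{g\in\mathcal G}P_g(\mathrm{ISE}(T)\ge c\Delta_n)>0.$$

**Remark 4.** The middle term of $\Delta_n$ comes from the initial layer. For the slope in Remark 2, the three terms are $n^{-6/11}$, $n^{-1/3}$ and $n^{-1/2}$. A layer of vanishing length then determines the optimal integrated error. In the setting of Beran and Feng (2001, Section 4.4), by contrast, the boundary contribution is negligible.

## 5. Final remarks

Both a non-zero memory parameter and heavy tails are used. If $\delta=0$, the trace of the past decays geometrically and all the constants in (3.1) vanish. If the variance is finite, the ordinary fit has rate $b_n^{k-\nu}$ at both ends.

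The lower bounds remain valid when the parameters are unknown. The upper bounds for $\tilde g^{(\nu)}$ use the true filter, and they use $\kappa$ in the initial layer. We have not proved that estimates can be substituted for these quantities.

## Appendix: Proofs of theorems

We write $\tau=\tau_n$, $\delta_-=\max(-\delta,0)$, $\epsilon_+=(\epsilon_1,\dots,\epsilon_n)$ and $\mathcal F_0=\sigma(\epsilon_i:i\le0)$. The norm $\|\cdot\|$ is Euclidean unless stated otherwise, and a trend is identified with its vector of values at the design points. Note that $b_n^k=N^{\delta-1/2}$.

The following published facts are used for strictly stationary solutions of (1.3).

**(F1)** We have $h_i=\omega+\sum_{j\ge1}\theta_j\epsilon_{i-j}^2$, with $\omega>0$, $\theta_j\ge0$ and $\sum\theta_j<\infty$. The vector $\xi_i=(\epsilon_i^2,\dots,\epsilon_{i-r+1}^2,h_i,\dots,h_{i-s+1})$ is the causal solution of $\xi_i=\Lambda_i\xi_{i-1}+\zeta_i$, where $\Lambda_i$ and $\zeta_i$ are non-negative functions of $z_i^2$. For all small $u>0$ there is $q<1$ with $E\|\Lambda_j\cdots\Lambda_1\|^u\le Cq^j$. See Bougerol and Picard (1992) and Francq and Zakoïan (2010, Chapter 2).

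**(F2)** The sequence $(\epsilon_i)$ is $\beta$-mixing at a geometric rate (Boussama 1998; see Lindner 2009).

**(F3)** Consequently, if $|f|\le1$ and $Ef(\epsilon_0)=0$, then $E|\sum_{i=1}^mf(\epsilon_i)|^{2q}\le C_qm^q$ for every integer $q\ge1$, with $C_q$ independent of $f$ (Yokoyama 1980).

**Proof of Theorem 1.** (i) Split the $\epsilon_j$ at the level $m^{1/\kappa}$. Jensen's inequality for the small values and subadditivity for the large ones give
$$E\Big(\sum_{j=1}^m\epsilon_j^2\Big)^{p/2}\le\big\{mE(\epsilon_0^2;|\epsilon_0|\le m^{1/\kappa})\big\}^{p/2}+mE(|\epsilon_0|^p;|\epsilon_0|>m^{1/\kappa})\le CA(m)^p.\tag{A.1}$$
Apply this to dyadic blocks. The expectation in (i) is at most $C\sum_{l\ge0}2^{-l\theta p}A(2^lm)^p\le C_\theta A(m)^p$.

(ii) Put $y=m^{2/\kappa}$ and $V_j=\min(\epsilon_j^2,y)$, so that $mEV_0\asymp A(m)^2$. Since $P(\epsilon_0^2>x)\ge P(h_0>x)P(z_0^2>1)$, we have $P(\|\xi_0\|>x)\le Cx^{-\kappa/2}$.

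By (F1), $\epsilon_j^2\le\chi_j+\|\Lambda_j\cdots\Lambda_1\|\,\|\xi_0\|$, where $\chi_j$ depends only on $z_1,\dots,z_j$ and $0\le\chi_j\le\epsilon_j^2$. Take a small $u<\kappa/2$ and use $\min(x,y)\le y^{1-u}x^u$. For $j\ge1$ this gives
$$EV_0V_j\le(EV_0)^2+Cq^jy^{1-u}E\{\min(\|\xi_0\|,y)\|\xi_0\|^u\}\le(EV_0)^2+Cq^jy^2/m.$$
Also $EV_0^2\le Cy^2/m$. Thus $E(\sum_{j\in I}V_j)^2\le CA(m)^4$.

By the Paley–Zygmund inequality, $\sum_{j\in I}\epsilon_j^2\ge cA(m)^2$ with probability bounded away from zero. By the same inequality, given $\mathcal M$, the absolute value of $\sum d_j\epsilon_j$ is at least half its conditional standard deviation with probability at least $3/16$. □

Define the decreasing random function
$$\Theta(m)=\Big\{\sum_{j\ge0}(m+j)^{2\delta-2}\epsilon_{-j}^2\Big\}^{1/2}.$$
Theorem 1(i) gives $E\Theta(m)^p\le C\{m^{\delta-1}A(m)\}^p$. In particular,
$$E\Theta(nt)^p\le C\{\lambda_n(nt)^{H-1}\}^p\quad(\tau\le t\le1),\qquad E\Theta(n\tau)^p\le C\tau^{kp}.\tag{A.2}$$

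**Lemma A.1.** *There is a function $c\in C^\infty[0,\infty)$ with $c(l)=c_l$ that satisfies (3.1). Moreover $|c_0+\dots+c_l|\le C(l+1)^\delta$. The same holds for $(\pi_l)$, with $-\delta$ in place of $\delta$ and with $\phi$ and $\psi$ interchanged.*

*Proof.* Choose $\varrho>1$ such that $\phi\psi$ has no zero in $|z|\le\varrho$. Deforming Cauchy's contour around the cut $[1,\varrho]$ gives
$$c_l=\frac{\sin\pi\delta}{\pi}\int_1^\varrho(y-1)^{-\delta}\frac{\psi(y)}{\phi(y)}y^{-l-1}dy+O(\varrho^{-l}).$$
Replace $l$ by $x$ in the integral, and interpolate the remainders with translates of a fixed bump function. Differentiation under the integral and Watson's lemma give (3.1). The bound on the partial sums is immediate for $\delta>0$. For $\delta<0$ it follows from $\sum_lc_l=0$. □

**Lemma A.2.** *Let $d_i$ vanish outside $[i_0,i_1]$, where $i_1-i_0\le m$ and $m\ge1$. Suppose that $|d_i|\le1$ and $|d_{i+1}-d_i|\le1/m$ within this interval. Then $f_j=\sum_id_ic_{i-j}$ satisfies*
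$$\|f\|\le Cm^{1/2+\delta},\qquad E\Big(\sum_jf_j^2\epsilon_j^2\Big)^{p/2}\le C\{m^\delta A(m)\}^p.$$
*Likewise $\|\pi*d\|\le Cm^{1/2-\delta}$.*

*Proof.* We have $f_j=0$ for $j>i_1$, and $|f_j|\le Cm(i_0-j)^{\delta-1}$ for $j<i_0-m$. For the remaining $j$, summation by parts and Lemma A.1 give
$$|f_j|\le C\{m^\delta+(1+|j-i_0|)^\delta+(1+|j-i_1|)^\delta\}.$$
The first bound follows because $|\delta|<1/2$.

For the second bound, use Theorem 1(i) on $j<i_0-m$, and use (A.1) on dyadic blocks around $i_0$ and $i_1$. The resulting sum $\sum_{2^l\le Cm}\{2^{l\delta}A(2^l)\}^p$ is of the order of its last term, because $H>0$.

The last bound is the first one, applied to $\pi$ with time reversed. □

For the weights of Section 2, put $a_j=\sum_iw_ic_{i-j}$, so that $\sum_iw_iX_i=\sum_{j\le n}a_j\epsilon_j$. By (2.1) and Lemma A.2,
$$\|a\|\le Cb^{-\nu}(nb)^{\delta-1/2},\qquad\sum_ja_j\epsilon_j=O_p\big(b^{-\nu}(nb)^{\delta-1}A(nb)\big).\tag{A.3}$$
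If $nt-j\ge2nb$, Taylor's formula for $x\mapsto c(nx-j)$ gives
$$a_j=n^\nu c^{(\nu)}(nt-j)+O\big(b^{k-\nu}n^k(nt-j)^{\delta-1-k}\big).\tag{A.4}$$

**Lemma A.3.** *Let $v\in\mathbb R^n$ be $\mathcal F_0$-measurable. The conditional laws of $\epsilon_+$ and $\epsilon_++v$ given $\mathcal F_0$ are within $C\|v\|$ in total variation. In particular, $\mathrm{TV}(P_g,P_{g'})\le C\|\Pi(g-g')\|$.*

*Proof.* Set $v_i=0$ for $i\le0$. Along a given path, the one-step conditional laws are $N(0,\sigma^2)$ and $N(v_i,\sigma'^2)$. By (F1) and the triangle inequality, $\sigma^2,\sigma'^2\ge\omega$ and $(\sigma-\sigma')^2\le\sum_j\theta_jv_{i-j}^2$.

Since $x^2-1-2\log x\le(x-1/x)^2$, the Kullback–Leibler divergence of these two laws is at most $(v_i^2/2+2\sum_j\theta_jv_{i-j}^2)/\omega$. Sum over $i$ and apply Pinsker's inequality. The last assertion follows because $\Pi Y-\Pi g-\epsilon_+$ is $\mathcal F_0$-measurable and does not depend on $g$. □

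**Proof of Theorem 2.** For an integer $M'>M$, put
$$G(x)=\sum_{j=M}^{M'}c(nx+j)\epsilon_{-j}.$$
Then $F(G)\to W$ almost surely as $M'\to\infty$. Since $Q(W,\cdot)$ is right-continuous, all large $M'$ satisfy $Q(F(G),x)\le Q(W,x)+1/n$.

*Step 1: decoupling.* Let $\ell=\lceil\log n\rceil$, and write
$$Y=g+G+Y^\circ+E_1+E_2.$$
Here $Y^\circ$ collects the innovations $\epsilon_i$ with $i>-M+\ell$. The vector $E_1$ collects the $\epsilon_{-j}$ with $M-\ell\le j<M$, and $E_2$ those with $j>M'$. Take $M'$ so large that also $P(\|\Pi E_2\|>1/n)\le1/n$.

Young's inequality gives
$$\|\Pi(c_{i+j})_{i=1}^n\|\le\begin{cases}\|\pi\|_1\|(c_{i+j})_{i\ge1}\|_2\le Cj^{\delta-1/2},&\delta>0,\\ \|\pi\|_2\|(c_{i+j})_{i\ge1}\|_1\le Cj^{\delta},&\delta<0.\end{cases}$$
Both bounds are negative powers of $j$, and $M\ge n\tau$ grows at least like a power of $n$. Since $E|\epsilon_0|^p<\infty$, it follows that $\|\Pi E_1\|\to0$ in probability.

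By Lemma A.3, deleting $E_1+E_2$ changes the law of $Y$ by $o(1)$ in total variation. By (F2), making $G$ and $Y^\circ$ independent changes it by a further $o(1)$. Both errors are uniform in $g$ and $M$. We may therefore work with $Y=g+G_0+Y^\circ$, where $G_0$ is a copy of $G$ independent of $Y^\circ$.

*Step 2: the prior.* Let $\|G\|_*=\max_{j\le k}\|G^{(j)}\|_\infty$. Then
$$\|G\|_*\le\sum_{j\le k}|G^{(j)}(0)|+\int_0^1|G^{(k+1)}(u)|\,du.$$
By (3.1), $G^{(j)}(u)$ has conditional standard deviation at most $C(u+D\tau)^{-j}\Theta(n\tau)$. Hence $E(\|G\|_*\mid\mathcal M)\le C(D\tau)^{-k}\Theta(n\tau)$ for large $n$. By (A.2), $E\|G\|_*^p\le CD^{-kp}$.

Let $G_1,\dots,G_J$ be further independent copies of $G$, and take $g=G_1+\dots+G_J$. Then $P(g\notin\mathcal G)\le CJD^{-kp}$.

*Step 3: exchangeability.* Put $\Sigma=G_0+\dots+G_J$ and $V=T(\Sigma+Y^\circ)-F(\Sigma)$. Under the prior, the estimation error is $V+F(G_0)$. The variable $V$ is unchanged by permutations of $G_0,\dots,G_J$. Therefore
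$$P(|V+F(G_0)|\le x)=E\,\frac1{J+1}\sum_{l=0}^J1\{|V+F(G_l)|\le x\}\le Q(F(G),x)+CJ^{-1/2}.$$
The last step bounds the empirical measure of all intervals at once, by the Dvoretzky–Kiefer–Wolfowitz inequality.

The worst-case coverage is thus at most $Q(W,x)+CJ^{-1/2}+CJD^{-kp}+o(1)$. Choose first $J$ and then $D$. □

**Proof of Theorem 3.** Let $Z_i=\sum_{j\ge0}c_{i+j}\epsilon_{-j}$ and $m=\Pi(g+Z)$. Then $U=m+\epsilon_+$. Let $\bar\epsilon_j$ be the median of the innovations in the block containing $j$, and write $\bar U_j=m_j+\bar\epsilon_j+e_j$. The median is translation equivariant and 1-Lipschitz in the maximum norm. Hence $|e_j|$ is at most the oscillation of $m$ on that block.

With the weights for $b=b_n$ we have
$$\tilde g^{(\nu)}(t)=\sum_iw_ig(t_i)+\sum_{j\le0}a_j\epsilon_j+\sum_{j=1}^na_j\bar\epsilon_j+\sum_{j=1}^na_je_j.\tag{A.5}$$
The first term is $g^{(\nu)}(t)+O(b_n^{k-\nu})$. By (A.3), $\|a\|\le Cb_n^{k-\nu}$.

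*The second term.* Since $t\ge\tau\gg b_n$, formula (A.4) applies to all $j\le0$. The term differs from $Z^{(\nu)}(t)$ by a sum whose conditional standard deviation is at most $Cb_n^{k-\nu}\tau^{-k}\Theta(n\tau)$. This bound does not depend on $t$, and it is $O_p(b_n^{k-\nu})$ by (A.2).

*The third term.* For $0<y\le1$, conditional normality gives $P(\epsilon_0>y)\le1/2-cy$. If a block median exceeds $y$, at least half of the block exceeds $y$. By (F3) and symmetry,
$$P(|\bar\epsilon_j|>y)\le C_q(Ly^2)^{-q}\qquad\text{for every }q.$$
As $L$ grows like a power of $n$, all block medians lie in $[-1,1]$ with probability tending to one. Moreover $\bar\epsilon_j'=\bar\epsilon_j1\{|\bar\epsilon_j|\le1\}$ has second moment at most $C/L$.

Reversing all signs in one block preserves the law of the process and reverses that block's median. So the truncated medians of different blocks are uncorrelated. It follows that
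$$E\Big(\sum_ja_j\bar\epsilon'_j\Big)^2\le\frac CL\sum_{\text{blocks }I}\Big(\sum_{j\in I}a_j\Big)^2\le C\|a\|^2\le Cb_n^{2(k-\nu)}.$$

*The fourth term.* Choose $0<2\eta<1-H$. Summing $E\{2^{2\eta l}\Theta(2^l)\}^p$ over $l$ and using monotonicity shows that $\sup_{l\ge1}l^{2\eta}\Theta(l)<\infty$ almost surely.

The increment $Z_{l+1}-Z_l$ has conditional standard deviation at most $C\Theta(l)/l$. By Khintchine's inequality, $\sum_l(l^{1+\eta}|Z_{l+1}-Z_l|)^q$ has a finite conditional mean when $q\eta>1$. Hence there is a finite random variable $\Xi\ge1$, independent of the choice of $n$ and $g$, such that $f_l=g(t_l)+Z_l$ satisfies
$$|f_1|\le\Xi,\qquad|f_{l+1}-f_l|\le n^{-1}+\Xi l^{-1-\eta}.$$

Now
$$m_{i+1}-m_i=\pi_if_1+\sum_{l=1}^i\pi_{i-l}(f_{l+1}-f_l).$$
For $l\le i/2$, use $|\pi_{i-l}|\le Ci^{-1-\delta}$ and $\sum_l|f_{l+1}-f_l|\le C\Xi$. For $l>i/2$, use $|f_{l+1}-f_l|\le C\Xi/i$ and $\sum_{l\le i}|\pi_l|\le Ci^{\delta_-}$. This gives $|m_{i+1}-m_i|\le C\Xi i^{\delta_--1}$, and so
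$$|e_j|\le C\Xi L(\log n)j^{\delta_--1}.$$

By the Cauchy–Schwarz inequality,
$$\sum_{j>nt/2}|a_j|j^{\delta_--1}\le C\|a\|(nt)^{\delta_--1/2}\le Cb_n^{k-\nu}N^{\delta_--1/2}.$$
By (A.4),
$$\sum_{1\le j\le nt/2}|a_j|j^{\delta_--1}\le Ct^{-\nu}(nt)^{\delta+\delta_--1}\log n\le Cb_n^{k-\nu}N^{\delta_--1/2}\log n.$$
The choice of $L$ ensures $LN^{\delta_--1/2}\log^2n\to0$. Hence the fourth term is at most $o(1)\,\Xi\,b_n^{k-\nu}$, uniformly in $t$ and $g$.

All these bounds are uniform in $t$. Integrating the second-moment bounds gives the assertion on $\int R_n^2$. □

**Proof of Theorem 4.** *Upper bound.* For $t\ge\tau$, the conditional standard deviation of $Z^{(\nu)}(t)$ is at most $Ct^{-\nu}\Theta(nt)$. This is $O_p(v_n(t))$ by (A.2), so Theorem 3 gives the result.

In particular, the error for the $j$th derivative at $\tau$ is $O_p(\tau^{k-j})$ for each $j<k$. Taylor's formula at $\tau$ then gives
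$$\sup_{t\le\tau}|\tilde g^{(\nu)}(t)-g^{(\nu)}(t)|=O_p(\tau^{k-\nu}),\tag{A.6}$$
uniformly on $\mathcal G$.

*Lower bound $b_n^{k-\nu}$.* Take $f\in C_c^\infty(-1,1)$ with $f^{(\nu)}(0)\ne0$, and let $g(x)=\eta b_n^kf((x-t)/b_n)$. For small $\eta$ we have $g\in\mathcal G$. Lemmas A.2 and A.3 give
$$\mathrm{TV}(P_0,P_g)\le C\eta b_n^kN^{1/2-\delta}=C\eta\le1/2.\tag{A.7}$$
So, under one of the trends $0$ and $g$, the error is at least $|g^{(\nu)}(t)|/2=cb_n^{k-\nu}$ with probability at least $1/4$.

*Lower bound $v_n(t)$.* Put $u=t\vee\tau$, and let $\mu$ be any probability measure on $[0,u]$. Apply Theorem 2 with $\eta=p_*/4$ and $M=\lceil Dnu\rceil$.

By (3.1), the coefficients of $W$ with $M\le j<2M$ are at least $cn^\nu M^{\delta-1-\nu}$ in absolute value. Theorem 1(ii) gives $P(|W|\ge2c'v_n(u))\ge p_*$, for some $c'>0$ depending on $D$. Since $W$ is symmetric, $Q(W,c'v_n(u))\le1-p_*/2$. Hence, for large $n$ and every $T$,
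$$\sup_{g\in\mathcal G}P_g\big(|T-F(g)|>c'v_n(u)\big)\ge p_*/4.\tag{A.8}$$
Take $\mu$ to be the point mass at $t$. Using the larger of the two lower bounds completes the proof. □

**Proof of Theorem 5.** The upper bound follows from (A.3) and the bias bound, because $(n\tau)^{\delta-1}A(n\tau)\asymp\tau^k$.

For the lower bound, suppose first that $b\ge\tau$. Let $\chi$ be smooth, with values in $[0,1]$, supported in $[-1,1]$ and equal to one near zero. Put
$$g(x)=c_\eta b^kf\Big(\frac{x-t}b\Big),\qquad f(u)=\frac{u^\nu}{\nu!}\chi(u/\eta),$$
with $c_\eta>0$ so small that $g\in\mathcal G$. Then $g^{(\nu)}(t)=c_\eta b^{k-\nu}$. By (2.1), $|\sum w_ig(t_i)|\le C(\eta+1/nb)c_\eta b^{k-\nu}$. For small $\eta$, the absolute bias is therefore at least $c\tau^{k-\nu}$. The noise is symmetric, so the error is at least this large with probability at least $1/2$.

Now suppose that $b<\tau$, and take $g=0$. For a large constant $D$, (3.1) and (A.4) give $|a_j|\ge cb^{-\nu}(nb)^{\delta-1}$ whenever $Dnb\le nt-j\le2Dnb$. By Theorem 1(ii), the error is at least $cb^{-\nu}(nb)^{\delta-1}A(nb)$ with probability at least $p_*$. This is at least $c\tau^{k-\nu}$, because $m^{\delta-1}A(m)$ is decreasing up to a constant factor. □

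**Proof of Theorem 6.** (i) By Theorem 3, the error of $\tilde g^{(\nu)}(t)$ is $Z^{(\nu)}(t)+o_p(v_n(t))$ uniformly on $\mathcal G$. Subtracting the best deterministic centring from the estimator gives the left inequality.

For the right inequality, apply Theorem 2 with $\mu$ the point mass at $t$ and $M=\lceil n(t\tau)^{1/2}\rceil$. Since $M/(n\tau)\to\infty$, we obtain $\mathcal C_n(x)\le Q(W,xv_n(t))+o(1)$. By (A.1),
$$Z^{(\nu)}(t)-W=O_p\big(t^{-\nu}(nt)^{\delta-1}A(M)\big)=o_p(v_n(t)),$$
because $M/(nt)\to0$. This proves (i).

(ii) Put $m=nt$ and $f(u)=\gamma_\nu(1+u)^{\delta-1-\nu}$. By (3.1),
$$Z^{(\nu)}(t)/v_n(t)=m^{-1/\kappa}\sum_{j\ge0}f(j/m)(1+o(1))\epsilon_{-j},$$
with $o(1)$ uniform in $j$.

Fix $\theta\in(1/\kappa,1-\delta)$. For each $\eta>0$ there is a compactly supported step function $f_\eta$ with $|f-f_\eta|\le\eta(1+u)^{-\theta}$. By Theorem 1(i), replacing the weights by $f_\eta(j/m)$ causes an error whose $p$th absolute moment is at most $C\eta^p+o(1)$.

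Delete $\lceil\log n\rceil$ terms between successive steps; these are negligible. By (F2), the sums over the steps are then asymptotically independent. The sum with weights $f_\eta$ therefore converges in law to $\|f_\eta\|_\kappa S$, where $\|f\|_\kappa^\kappa=\int_0^\infty|f|^\kappa$.

Let $\eta\to0$. Then $Z^{(\nu)}(t)/v_n(t)$ converges in law to $\|f\|_\kappa S$, and $\|f\|_\kappa^\kappa=|\gamma_\nu|^\kappa/\{\kappa(\nu+1-H)\}$. A symmetric stable law is continuous and unimodal, so $Q_n(x)\to P(\|f\|_\kappa|S|\le x)$. Part (i) and Theorem 3 complete the proof. □

**Proof of Theorem 7.** *Upper bound.* By (A.6), the interval $[0,\tau]$ contributes $O_p(\tau^{2(k-\nu)+1})$. By Theorem 3, it remains to bound $\int_\tau^1Z^{(\nu)}(t)^2dt$. Its conditional mean is at most
$$C\sum_uu^{1-2\nu}\Theta(nu)^2,$$
where $u$ runs over the numbers $2^l\tau\le1$, $l\ge0$.

By (A.2) and subadditivity, the moment of order $p/2$ of this sum is at most $C\sum_u(\lambda_n^2n^{2H-2}u^{2H-1-2\nu})^{p/2}$. The exponent $2H-1-2\nu$ is non-zero, so this geometric sum is of the order of its two end terms. These terms correspond to $\tau^{2(k-\nu)+1}$ and $\lambda_n^2n^{2H-2}$.

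*Lower bound.* Apply (A.8) with $\mu$ uniform on $[0,u]$, for $u=\tau$ and for $u=1$. Since
$$\mathrm{ISE}(T)\ge u\Big\{u^{-1}\int_0^uT(t)\,dt-F(g)\Big\}^2,$$
we obtain the lower bound $cuv_n(u)^2$. This gives the last two terms of $\Delta_n$.

For the first term, place $J=\lfloor1/(2b_n)\rfloor$ bumps as in (A.7) on disjoint subintervals of $[0,1]$, and include each independently with probability $1/2$. By Lemma A.3, two trends that differ in one bump have laws within $1/2$ in total variation.

Decide on each bump by $L^2$ distance from $T$ on its subinterval. By Assouad's lemma (Tsybakov 2009, Section 2.7), the expected number of wrong decisions is at least $J/4$. Hence at least $J/8$ decisions are wrong with probability at least $1/8$. Each wrong decision contributes at least $cb_n^{2(k-\nu)+1}$ to the integrated square error, which gives the lower bound $cb_n^{2(k-\nu)}$. □
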